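# The KL Cost of Best-of-$n$ Sampling: A Sharp Certificate from the Winner's Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$n$ sampling is routinely compared with RL finetuning at equal KL divergence from the reference model, yet its own divergence is intractable. The usual formula $c_n=\log n-(n-1)/n$ can overstate it by an unbounded factor. Beirami et al. (2025) proposed an estimator that uses only the reference likelihood of the selected response, and conjectured that its mean upper bounds the true divergence. We prove this conjecture, including for tied scores, noisy verifiers and step-wise selection. We then give a pointwise smaller estimator that is still an upper bound. For distinct deterministic scores, its mean exceeds the divergence by a factor of at most $1+1/(n\log n-n+1)$, for any number of reasoning steps. This factor is optimal for every $n\ge2$. We also show that a zero-truncated Poisson budget is the only nontrivial budget that permits an unbiased estimator of this kind, and that comparable accuracy from one batch is impossible for binary verifiers unless the estimator has superpolynomial range.

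## 1 Introduction

Best-of-$n$ (BoN) sampling draws $n$ responses from a reference model and returns the one that a verifier scores highest. It can be applied to whole responses (Stiennon et al., 2020) or to each block of a response (Mudgal et al., 2024). Its quality is commonly reported as reward against KL divergence from the reference model, which is also the scale used to study reward over-optimization (Gao et al., 2023).

For a finetuned model, this divergence is estimated by averaging log-likelihood ratios. For BoN, the probability of an output depends on its rank among *all* possible responses, which is not available. Most studies therefore report $c_n=\log n-(n-1)/n$.

Beirami et al. (2025) showed that $c_n$ is only an upper bound. They proposed a replacement computed from the likelihood of the winner, found it accurate in experiments, and conjectured that it never underestimates in expectation. This leaves the following question:

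*How much does the likelihood of the winner reveal about the KL cost of selecting it?*

Three phenomena shape the answer.

**Phenomenon 1: Likely Steps Are Cheap.** If the model is nearly certain of its next step, the $n$ candidates usually coincide and selection changes little. Charging $c_n$ for every step can be arbitrarily wasteful.

**Phenomenon 2: Rare Steps Have a Universal Cost.** If every response has probability far below $1/n$, the divergence is close to $c_n$ for any verifier with distinct scores. The likelihood-based bound proved by Beirami et al. (2025) overshoots by almost one nat here.

**Phenomenon 3: Rank Matters, but Is Hidden.** Two verifiers can order the same responses differently and incur very different divergences. A likelihood does not identify the order.

These are reconciled by one fact:

*The cost depends on the winner's rank only through the mass of the responses that it beats or equals, and selection pushes that mass to within $O(1/n)$ of one.*

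**Our Contributions.** We turn this fact into an identity and derive matching upper and lower bounds from it.

- Sec. 2 defines step-wise BoN on a tree of reasoning steps and the estimators under study.
- Sec. 3 proves the conjecture. It gives a smaller estimator with relative bias at most $1/(n\log n-n+1)$, compared with $\Theta(1/\log n)$ for the conjectured one, and shows that this constant cannot be improved. The estimator also tracks the log-likelihood ratio of an individual trajectory.
- Sec. 4 studies the remaining error. It proves a matching statistical lower bound, characterizes the random budgets that allow zero bias, and establishes a barrier for tied scores.

App. A covers related work, and Apps. B–D contain complete proofs.

**Remark on Scope.** The upper bound on the divergence holds for every verifier in our model. The two-sided guarantees need distinct deterministic scores, which is the setting of the conjecture. Thm. 4.3 shows that they fail with ties.

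## 2 Tree-structured Best-of-$n$ Decoding

### 2.1 Reference Model and Selection

Logarithms are natural and $n\ge2$.

**Definition 2.1 (Step-wise BoN).** An *instance* consists of a countable set of steps, a horizon $L$, a reference law $p(\cdot\mid x)$ for each prefix $x$, and a law on real scores for each prefix and step. At prefix $x$, the sampler:

- draws $n$ independent candidates from $p(\cdot\mid x)$;
- scores them independently;
- appends a highest-scoring candidate, breaking ties uniformly.

Let $\pi$ be the law of the resulting trajectory $Y=(Y_1,\dots,Y_L)$, and let $K=\mathrm{KL}(\pi\|p)$. The instance is *strict* if, at each prefix, scores are deterministic and different steps have different scores.

**What does this cover?** Ordinary BoN is the case $L=1$. Responses of varying length are padded with a deterministic stop symbol. Adding Gumbel noise to the scores gives Soft-BoN (Verdun et al., 2025). The prompt is fixed, and our bounds can be averaged over prompts.

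### 2.2 Likelihood-only Estimators

**Definition 2.2 (Certificate and Distortion).** For $f:(0,1]\to\mathbb R$, put
$$\widehat K_f=\sum_{l=1}^L f\big(p(Y_l\mid Y_{<l})\big).$$
We call $f$ a *certificate* if $\mathbb E\widehat K_f\ge K$ on every finite strict instance. Its *distortion* is the least $\Gamma$ such that $\mathbb E\widehat K_f\le\Gamma K$ on all these instances.

Write $A(s)=(1-s)^n$. Beirami et al. (2025) proved that $c_n$ and $\log\frac{1-A(s)}s$ are certificates. Their proposed estimator is
$$d(s)=A(s)\big[c_n+(n-1)\log(1-s)\big]+(1-A(s))\log\frac{1-A(s)}s,$$
and their conjecture is that $K\le\mathbb E\widehat K_d$ for strict instances with $L=1$.

Our estimator is
$$\boxed{\,U(s)=\log\frac{1-(1-s)^n}{s}+\frac{(n-1)(1-s)^n\log(1-s)}{1-(1-s)^n}\,}\tag{1}$$
with $U(1)=d(1)=0$. It decreases from $U(0^+)=c_n$ to $0$ (Lem. D.2), and
$$d(s)=U(s)+A(s)\big(c_n-U(s)\big).\tag{2}$$
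Hence $U\le d\le c_n$. Evaluating $\widehat K_U$ requires neither scores nor extra samples.

## 3 Certifying the KL Cost: The Conjecture and Its Sharp Form

We first prove validity, then accuracy, and finally optimality.

**Theorem 3.1 (The Conjecture Holds).** For every instance, including those with ties or random scores,
$$K\le\mathbb E\widehat K_U\le\mathbb E\widehat K_d .$$

***Sketch of Proof.*** Attach a uniformly distributed rank to each candidate. The pair (winner, rank) has divergence exactly $c_n$. Forgetting the rank removes the divergence spent on choosing between copies of the same response. For a response of mass $s$, a rearrangement argument shows that this amount is smallest when its ranks fill $[1-s,1]$, where it equals $c_n-U(s)$.

For strict instances, the same decomposition is exact. When $L=1$, let $F(y)$ be the reference mass of responses scoring at most as high as $y$.

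**Proposition 3.2 (Two Identities).** For a strict instance with $L=1$, put $\sigma(y)=p(y)/F(y)$ and $B(t)=t/(e^t-1)$. Then
$$K=\mathbb E\,U(\sigma(Y)),\qquad \mathbb E\log\frac1{F(Y)}=\frac1n\,\mathbb E\,B\big(-n\log(1-\sigma(Y))\big).$$

Our estimator thus replaces the hidden quantity $F(Y)$ of **Phenomenon 3** by one. The second identity controls the error of doing so.

**Theorem 3.3 (Accuracy at Every Horizon).** Let
$$\gamma_n=\frac1{nc_n}=\frac1{n\log n-n+1}.$$
For every strict instance,
$$K\le\mathbb E\widehat K_U\le(1+\gamma_n)K .$$
In particular, the bias is at most $1/n$ when $L=1$.

***Sketch of Proof.*** Replacing $\sigma(Y)$ by $p(Y)$ raises $U$ by at most $\log(1/F(Y))$. The inequality $U(s)\ge c_nB(-n\log(1-s))$ then compares the two identities term by term. The resulting bound is multiplicative, so it survives summation over steps.

**Theorem 3.4 (Optimality).** For every $n\ge2$:

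1. Every certificate has distortion at least $1+\gamma_n$.
2. Every certificate with $f\le c_n$ satisfies $f(s)\ge U(s)$ for all $s\in(0,1]$.

Both statements hold even if $f$ is only tested on instances with $L=1$.

***Sketch of Proof.*** By **Phenomenon 2**, a response of small mass $\delta$ must be charged about $c_n$. A response of mass $1-\delta$ must be charged about $\delta$, since it might be the best one. If the rare response is the best one instead, the second charge is an overpayment on a true cost of about $n\delta c_n$.

By rescaling, any guarantee $aK\le\mathbb E\widehat K_f\le bK$ with $a>0$ must have $b/a\ge1+\gamma_n$. We can also quantify the accuracy of the earlier estimator.

**Corollary 3.5 (Accuracy of the Conjectured Estimator).** The distortion of $d$ is $1+\Theta(1/\log n)$. Its worst-case bias on strict instances with $L=1$ stays bounded away from zero as $n\to\infty$.

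The next result shows that $\widehat K_U$ is informative on a single run. It approximates the otherwise intractable log-likelihood ratio of the trajectory that was produced.

**Theorem 3.6 (Accuracy on One Trajectory).** For every strict instance,
$$\mathbb E\left|\log\frac{\pi(Y)}{p(Y)}-\widehat K_U\right|\le4\sqrt{K/c_n}+\gamma_nK .$$

The horizon does not appear. In line with **Phenomenon 1**, it is replaced by $K/c_n$, the effective number of steps at which the sampler had a choice.

## 4 Residual Error of KL Estimation: Challenge and Solution

One might hope to do much better by using the losing candidates and their scores. Unless the number of runs is very large, they improve the worst-case error by at most a constant factor.

**Theorem 4.1 (Statistical Optimality).** Consider $M$ independent runs on a strict instance with $L=1$. The average of $\widehat K_U$ has mean squared error at most
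$$\frac{c_n^2}{4M}+\frac1{n^2}.$$
There are universal constants $c,n_0>0$ such that, for $n\ge n_0$, every estimator based on the scores and likelihoods of all $Mn$ candidates has worst-case mean squared error at least $c\log^2 n/M$. The bounds match up to constants for $M\le n^2\log^2n$.

**Solution: Poisson Budgets.** The bias can be removed by drawing the number of candidates $N\ge1$ independently at each step. Define
$$\psi(t)=\log\frac{t}{1-e^{-t}}-1+B(t).$$

**Theorem 4.2 (Exactly Unbiased Budgets).** Suppose $\mathbb EN<\infty$. A function $f$ with $\mathbb E\widehat K_f=K$ on every finite strict instance exists if and only if $N\equiv1$ or $N$ is Poisson$(\lambda)$ conditioned to be positive, for some $\lambda>0$. In the Poisson case,
$$f(s)=\psi(\lambda)-\psi(\lambda s)$$
is unbiased on every strict instance, and its mean upper bounds $K$ on every instance.

***Sketch of Proof.*** Unbiasedness forces the divergence within a rank interval to depend only on its length. This happens exactly when the density of the winning rank is exponential.

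**Tied Scores.** With a binary verifier, the cost depends on the pass rate, which the likelihood of an individual response need not reveal. Observing the whole batch does not repair this.

**Theorem 4.3 (Barrier for Binary Verifiers).** There are universal constants $C,n_0$ such that the following holds for $V\ge n\ge n_0$. Any $[-V,V]$-valued function of the $n$ scores and likelihoods in one batch has worst-case absolute bias at least
$$\exp\big(-C\sqrt{\log V}\big)$$
over finite instances with $L=1$ and deterministic scores in $\{0,1\}$.

For $V$ polynomial in $n$, this bias is at least $n^{-o(1)}$. For strict instances, $U$ has range at most $\log n$ and bias at most $1/n$.

***Sketch of Proof.*** The estimator's mean is a polynomial in the pass rate. The true divergence has a complex branch point at distance $O(1/n)$ from zero. A very accurate approximation would stay accurate along a loop around that point. The polynomial returns to its initial value along the loop, while the divergence does not.

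## 5 Numerical Illustrations

The worst-case relative bias $\gamma_n$ is about $39\%$ for $n=4$, $3.4\%$ for $n=16$, and $0.49\%$ for $n=64$. Tab. 1 evaluates the closed-form expressions on three instances.

**Table 1.** Divergence and estimator means in nats, for $n=16$ and $L=1$.

| Instance | $K$ | $\mathbb E\widehat K_U$ | $\mathbb E\widehat K_d$ | $c_n$ |
|---|---|---|---|---|
| Two responses, better one has mass $0.99$ | 0.010 | 0.010 | 0.010 | 1.835 |
| Two responses, better one has mass $0.01$ | 0.272 | 0.281 | 0.281 | 1.835 |
| Best has mass $1/8$, all others vanishingly rare | 1.703 | 1.703 | 1.719 | 1.835 |

**Findings in Tab. 1.** The first row shows the failure of the constant formula. The second is close to the extremal case of Thm. 3.4. In the third, $U$ is unbiased and $d$ is not.

## 6 Conclusion, Limitations, and Future Work

We proved the conjecture of Beirami et al. (2025) and identified the best certificate based on the winner's likelihood. On strict instances it determines the KL cost within the optimal factor $1+\gamma_n$, at any horizon. Poisson budgets remove even this error.

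The method requires likelihoods under the distribution actually sampled, including any temperature or truncation. Divergences are between sequences of steps, so if several sequences yield the same text, only the upper bound transfers to texts. The constants in Thms. 4.1 and 4.3 are not optimized, and we do not prove a matching upper bound for Thm. 4.3. Two-sided guarantees for beam search, where different prefixes compete, remain to be found.

## A Additional Related Work

**Divergence of BoN.** The closest work is Beirami et al. (2025). They derived the BoN probability mass function, proved $K\le c_n$, studied the gap by splitting it over rank intervals, and extended the constant bound to blockwise decoding. The estimator $d$ and the idea of using the winner's likelihood are theirs. Mroueh (2024) obtained $K\le c_n$ by data processing. We use the same continuous-rank viewpoint and compute the smallest possible loss in that data-processing step.

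**Soft Selection.** Verdun et al. (2025) study the convergence of Soft-BoN to a reward-tilted law. Phan et al. (2026) show that the mean of $\sum_i\lambda_i\log(n\lambda_i)$, with $\lambda_i$ the selection weights, upper bounds its divergence from the reference model. Their statistic adapts to the temperature, which ours does not. It equals $\log n$ when one candidate receives all the weight, so the two certificates are complementary.

**Random Budgets.** Gui et al. (2024) show that an exponential tilt of the rank is optimal for win rate at fixed divergence in the continuous setting. Khalaf et al. (2025) approximate this tilt with a shifted Poisson budget. Thm. 4.2 characterizes the exponential tilt by a different property, the existence of an unbiased estimator.

**Techniques.** Lem. D.1 uses the classical link between monotone ratios and majorization (Marshall et al., 1967). Thm. 4.1 uses Le Cam's two-point method. Thm. 4.3 combines the view of bias as polynomial approximation error (Paninski, 2003) with a standard chain-of-discs argument (see Trefethen, 2020).

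## B Details and Proofs of the Certificate

Let $K(x)$ be the one-step divergence at prefix $x$. The chain rule gives
$$K=\sum_{l=1}^L\mathbb E\,K(Y_{<l}).\tag{3}$$
It therefore suffices to prove Thms. 3.1 and 3.3 for $L=1$. We take $L=1$ unless stated otherwise.

**Rank Decomposition.** Let $X$ be a candidate with score $S$, and let $G$ be the distribution function of $S$. With an independent uniform $\xi\in[0,1]$, define
$$W=G(S^-)+\xi\,\big(G(S)-G(S^-)\big).$$
Then $W$ is uniform on $[0,1]$, and selecting the largest rank implements Def. 2.1. Relative to the law of $(X,W)$, the winning pair has density $g(w)=nw^{n-1}$. Its divergence is $\int_0^1g\log g=c_n$.

For a law $\nu$ on $[0,1]$ with a density, define
$$J(\nu)=\int\frac{g}{\nu g}\log\frac{g}{\nu g}\,d\nu,\qquad \nu g=\int g\,d\nu .$$
Let $\nu_y$ be the law of $W$ given $X=y$. The chain rule gives
$$K=c_n-\sum_y\pi(y)J(\nu_y).\tag{4}$$

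**Proof of Thm. 3.1.** The mixture $\sum_yp(y)\nu_y$ is uniform, so $\nu_y$ has density at most $1/p(y)$. Lems. D.1 and D.2(a) give $J(\nu_y)\ge c_n-U(p(y))$. Substituting in (4) proves the first inequality. The second follows from (2). ∎

**Proof of Prop. 3.2.** In a strict instance, $\nu_y$ is uniform on $[F(y)-p(y),F(y)]$. Since $g$ is a power function, rescaling this interval to $[1-\sigma(y),1]$ leaves $J$ unchanged. Thus $J(\nu_y)=c_n-U(\sigma(y))$, and (4) gives the first identity.

Put
$$z_y=-n\log F(y),\qquad \ell_y=-n\log(1-\sigma(y)).$$
The rank intervals have disjoint interiors and total length one. Their images $[z_y,z_y+\ell_y]$ therefore tile $(0,\infty)$ up to a null set. Write $y\succ y'$ if $y$ scores higher than $y'$. Then
$$\pi(y)=e^{-z_y}(1-e^{-\ell_y}),\qquad \Pr(y\succ Y)=e^{-z_y-\ell_y}.\tag{5}$$
The tiling gives $z_Y=\sum_{y\succ Y}\ell_y$, so
$$\mathbb Ez_Y=\sum_y\ell_ye^{-z_y-\ell_y}=\mathbb E\,B(\ell_Y).$$
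A lowest-scoring response has $\ell_y=\infty$ and contributes zero. ∎

**Proof of Thm. 3.3.** By Lem. D.2(b), $U(p(y))-U(\sigma(y))\le\log(1/F(y))$. Prop. 3.2 and Lem. D.2(c) give
$$\mathbb E\widehat K_U-K\le\frac{\mathbb EB(\ell_Y)}n\le\frac{\mathbb EU(\sigma(Y))}{nc_n}=\gamma_nK.$$
Since $K\le c_n$, this is at most $1/n$. ∎

**Proof of Thm. 3.4.** Let $f$ have finite distortion $\Gamma$. Fix $n$, put $\delta=1/m$, and let $m\to\infty$. We use three instances.

First take the uniform law on $m$ responses. Here $\sigma(Y)\to0$ in probability, so $K\to c_n$ by Prop. 3.2. Hence
$$c_n-o(1)\le f(\delta)\le\Gamma c_n.$$

Next take two responses, the worse of mass $\delta$. Then $K=(1-\delta^n)U(1-\delta)=\delta+o(\delta)$ by (1). The estimator's mean is $(1-\delta^n)f(1-\delta)+\delta^nf(\delta)$, and the last term is $o(\delta)$. Hence
$$f(1-\delta)\ge\delta+o(\delta).$$

Finally reverse the two scores. Now $K=(1-A(\delta))U(\delta)=n\delta c_n+o(\delta)$, while
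$$\mathbb E\widehat K_f=(1-A(\delta))f(\delta)+A(\delta)f(1-\delta)\ge n\delta c_n+\delta+o(\delta).$$
Dividing gives $\Gamma\ge1+\gamma_n$.

For the second statement, give the best response mass $s$ and split the remainder equally among $m$ others. Prop. 3.2 gives
$$K\to(1-A(s))U(s)+A(s)c_n.$$
If $f\le c_n$, the estimator's mean is at most $(1-A(s))f(s)+A(s)c_n$. Validity forces $f(s)\ge U(s)$. ∎

**Proof of Cor. 3.5.** Let $s<1$ and $\ell=-n\log(1-s)\ge ns$. By (1),
$$c_n-U(s)=\log\frac{ns}{1-e^{-\ell}}-\Big(1-\frac1n\Big)(1-B(\ell))\le\log\frac{\ell}{1-e^{-\ell}}\le\frac\ell2 .\tag{6}$$
The last step is Jensen's inequality for $\int_0^1e^{-\ell t}dt$. By (2) and Lem. D.2(c),
$$d(s)-U(s)\le\tfrac12\ell e^{-\ell}\le\tfrac12B(\ell)\le\frac{U(s)}{2c_n}.$$
The distortion of $d$ is therefore at most $(1+\frac1{2c_n})(1+\gamma_n)$.

On the uniform instance with $n$ responses, the bias of $d$ is at least $d(1/n)-U(1/n)$. By (2) and the equality in (6), this tends to $\psi(1)/e>0$. Since $K\le c_n$, both lower bounds follow. ∎

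**Proof of Thm. 3.6.** First let $L=1$, and put $D=\log\frac{\pi(Y)}{p(Y)}-U(p(Y))$. By (1), $D=D_1-D_2$, where
$$D_1=\Big(1-\frac1n\Big)B\big(-n\log(1-p(Y))\big),\qquad D_2=\log\frac{1-A(p(Y))}{\pi(Y)}.$$
A winner must appear among the candidates, so $D_2\ge0$. By (5) and $\sigma\ge p$, we also have $D_2\le z_Y$. Thus $D^2\le D_1^2+z_Y^2$.

Since $0\le D_1\le1$, Lem. D.2(c) and Thm. 3.3 give
$$\mathbb ED_1^2\le\frac{\mathbb EU(p(Y))}{c_n}\le\frac{4K}{c_n},$$
where we used $\gamma_n\le\gamma_2<3$.

The tiling gives $z_Y^2=\sum_{y\succ Y}\ell_y(2z_y+\ell_y)$. By (5),
$$\mathbb Ez_Y^2=\mathbb E\big[(2z_Y+\ell_Y)B(\ell_Y)\big].$$
This is finite because $\mathbb Ez_Y\le1$ and both $B(t)$ and $tB(t)$ are bounded. Using $2zB\le z^2/2+2B$ and Lem. D.2(c),
$$\mathbb Ez_Y^2\le4\,\mathbb EB(\ell_Y)+2\,\mathbb E[\ell_YB(\ell_Y)]\le\frac{12K}{c_n}.$$
Hence $\mathbb ED^2\le16K/c_n$.

For general $L$, the error is the sum of the corresponding variables $D^{(l)}$ over steps. Subtracting their conditional means given $Y_{<l}$ leaves a martingale. By (3), its variance is at most $16K/c_n$. By Thm. 3.3, the conditional means lie in $[-\gamma_nK(Y_{<l}),0]$, so their sum has expected absolute value at most $\gamma_nK$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

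## C Details and Proofs of the Residual Error

**Proof of Thm. 4.1.** The upper bound follows from $U\in[0,c_n]$ and Thm. 3.3.

*Two priors.* Take one response of mass $1/2$ and score $0$, and $m$ light responses of mass $1/(2m)$ each. Give each light response an independent score, fixed for the instance. This score is uniform on $(0,1)$ with probability $2\delta$ and uniform on $(-1,0)$ otherwise. The instance is almost surely strict.

Write $k=c_n-U$. By Prop. 3.2 and the law of large numbers, as $m\to\infty$ the divergence converges in probability to
$$\kappa(\delta)=c_n-q(\delta)\,k(s(\delta)),$$
where
$$q(\delta)=(1-\delta)^n-(\tfrac12-\delta)^n,\qquad s(\delta)=\frac1{2(1-\delta)}.$$
Set $\eta=1/(2\sqrt M)$, $\delta_0=1/n$ and $\delta_1=(1+\eta)/n$. Subscripts $0,1$ denote evaluation at these values.

*Separation.* For $n\ge n_0$, differentiating $q$ gives
$$q_0-q_1\ge\eta\big[(1-\tfrac3{2n})^{n-1}-2^{1-n}\big]\ge\eta/5.$$
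Lem. D.2(b) gives $k(s_0)\ge c_n-\log2$ and $k(s_1)-k(s_0)\le\log(s_1/s_0)\le2\eta/n$. Therefore, for $n_0$ large enough,
$$\Delta:=\kappa_1-\kappa_0=(q_0-q_1)k(s_0)-q_1\big(k(s_1)-k(s_0)\big)\ge\frac{\eta\log n}{10}.$$

*Indistinguishability.* With probability tending to one as $m\to\infty$, no light response is drawn twice. Up to $o(1)$ in total variation, the data are then $Mn$ independent draws from three classes with probabilities $(\frac12,\delta,\frac12-\delta)$. The law within each class does not depend on $\delta$. The $\chi^2$ divergence per draw is
$$\frac{\eta^2}{n^2}\Big(n+\frac1{1/2-1/n}\Big)\le\frac{2\eta^2}n.$$
The total KL divergence is thus at most $2M\eta^2=1/2$. By Pinsker's inequality, the total variation distance between the two data laws is at most $1/2+o(1)$.

Round any estimate to the nearer of $\kappa_0,\kappa_1$. Under one of the priors, this test errs with probability at least $1/4-o(1)$. Letting $m\to\infty$, the worst-case mean squared error is at least $\Delta^2/16\ge\log^2n/(6400M)$. ∎

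**Proof of Thm. 4.2.** The rank decomposition holds with $g(w)=\mathbb E[Nw^{N-1}]$ and with $c=\int_0^1g\log g$ in place of $c_n$. This function is continuous and nondecreasing on $[0,1]$, and positive and analytic on $(0,1)$. Write $J(a,s)$ for $J$ of the uniform law on $[a,a+s]$.

*Sufficiency.* For $N\equiv1$, take $f=0$. For the conditioned Poisson law, $g(w)=\lambda e^{\lambda w}/(e^\lambda-1)$. Integration gives $J(a,s)=\psi(\lambda s)$ for every $a$, and $c=\psi(\lambda)$. Eqs. (3) and (4) give unbiasedness on strict instances. Lem. D.1 gives the upper bound on all instances.

*Necessity.* Let $f$ be unbiased. On the uniform instance with $m$ responses, $K\to c$ by uniform continuity of $g$. Hence $f(1/m)\to c$.

Fix rationals $0<a<a+s<1$, and let $m$ run through common multiples of their denominators. Let one response occupy the rank interval $[a,a+s]$, and let all others have mass $1/m$. Put $q=\int_a^{a+s}g>0$. As $m\to\infty$, unbiasedness gives
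$$qf(s)+(1-q)c=c-qJ(a,s).$$
Thus $J(a,s)=c-f(s)$ does not depend on $a$. Taylor expansion as $s\to0$ gives
$$J(a,s)=\frac{s^2}{24}\Big(\frac{g'(a)}{g(a)}\Big)^2+o(s^2).$$
The continuous nonnegative function $g'/g$ is therefore constant on the rationals in $(0,1)$, and so equals some $\lambda\ge0$ throughout. Integrating $g$ yields $\mathbb Ew^N=w$ if $\lambda=0$, and $\mathbb Ew^N=(e^{\lambda w}-1)/(e^\lambda-1)$ otherwise. ∎

**Proof of Thm. 4.3.** Let $\delta$ be the worst-case absolute bias. We may assume $\delta\le1$.

*Step 1: Reduction to a polynomial.* Take the uniform law on $m$ responses, of which a fraction $s$ score one. The divergence is
$$\kappa(s)=(1-A(s))\log\frac{1-A(s)}s+(n-1)A(s)\log(1-s),$$
extended continuously to $[0,1]$. It lies in $[0,\log n]$. All likelihoods equal $1/m$, so the estimator's mean has the form
$$P(s)=\sum_{j=0}^nw_j\binom njs^j(1-s)^{n-j},\qquad |w_j|\le V.$$
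The coefficients may depend on $m$. Passing to a convergent subsequence as $m\to\infty$, we obtain one such polynomial with $|P-\kappa|\le\delta$ on all of $[0,1]$.

*Step 2: Growth near zero.* For complex $\theta$, put $s=\sin^2(\theta/2)$ and $v=|\operatorname{Im}\theta|$. Then $|s|+|1-s|=\cosh v$, so
$$|P(s)|\le V\cosh^nv\le Ve^{nv^2/2}.$$
Let $\tau=\sqrt{2\log V/n}$. We have $|P|\le1+\log n$ when $v=0$ and $|P|\le V^2$ when $v=\tau$. Hadamard's three-lines theorem gives
$$|P(s)|\le(1+\log n)\exp\big(v\sqrt{2n\log V}\big)\qquad(v\le\tau).$$
If $|s|\le20/n$, then $\cosh v\le1+40/n$, so $v^2\le80/n\le\tau^2$ for $n\ge n_0$. Since $V\ge n$, it follows that
$$|P(s)|\le\exp\big(C_1\sqrt{\log V}\big)\qquad(|s|\le20/n).\tag{7}$$

*Step 3: A branch point.* Substitute $s=1-e^{-\zeta/n}$. For $|\zeta|\le10$ we have $|s|\le20/n$, and
$$\kappa=(1-e^{-\zeta})\log\phi_n(\zeta)-\Big(1-\frac1n\Big)\zeta e^{-\zeta},\qquad \phi_n(\zeta)=\frac{1-e^{-\zeta}}{1-e^{-\zeta/n}}.$$
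In this disc, $\phi_n$ is analytic and its only zeros are simple zeros at $\pm2\pi i$. Moreover, $\phi_n/n\to(1-e^{-\zeta})/\zeta$ locally uniformly.

Fix a smooth loop in $|\zeta|\le9$ that starts at $1$, winds once around $2\pi i$, does not wind around $-2\pi i$, and stays at distance at least $1$ from both. Choose centres along it, starting and ending at $1$, with consecutive centres at most $1/8$ apart in arc length. Their number is a universal constant.

On the discs of radius $1/2$ about these centres, $\phi_n'/\phi_n$ is bounded uniformly in $n\ge n_0$. The successive continuations of $\kappa$ are therefore $O(\log n)$. By (7), the continuations of $E=P-\kappa$ are bounded on these discs by
$$R=\exp\big(C_2\sqrt{\log V}\big).$$
After the loop, $P$ is unchanged and $\kappa$ has gained $2\pi i(1-e^{-1})$. The continued value of $E$ at $\zeta=1$ thus has modulus at least $2\pi(1-e^{-1})-\delta>1$.

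*Step 4: Propagating the error.* On the first disc, $|E|\le\delta$ along the real diameter. From any point within $1/8$ of the centre, this diameter has harmonic measure at least a universal $\alpha_0>0$ in the corresponding half-disc. Subharmonicity of $\log|E|$ gives $|E|\le\delta^{\alpha_0}R^{1-\alpha_0}$ within radius $1/8$.

Suppose $|E|\le\delta^{\alpha}R^{1-\alpha}$ within radius $1/8$ of one centre. The three-circles theorem with radii $1/8,1/4,1/2$ gives $|E|\le\delta^{\alpha/2}R^{1-\alpha/2}$ within radius $1/4$. This covers radius $1/8$ about the next centre.

At the end of the loop we obtain $1\le\delta^{\alpha}R$ for a universal $\alpha>0$. Hence $\delta\ge R^{-1/\alpha}$, as claimed. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Rearrangement).** Let $g(w)=nw^{n-1}$, or let $g(w)\propto e^{\lambda w}$ with $\lambda>0$. If $\nu$ has density at most $1/s$ on $[0,1]$, then
$$J(\nu)\ge J(\mathrm{Unif}[1-s,1]).$$

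*Proof.* Let $w(t)$ be the quantile function of $\nu$, and let $v(t)=1-s+st$. The density bound gives, for $0<t<t'<1$,
$$w(t')-w(t)\ge v(t')-v(t),\qquad w(t')\le v(t').$$
Since $\log g$ is increasing and concave,
$$\log g(w(t'))-\log g(w(t))\ge\log g(v(t'))-\log g(v(t)).$$
Normalize $g\circ w$ and $g\circ v$ to probability densities $a$ and $b$ on $(0,1)$. Both are bounded, and $\log b$ is integrable. The last display says that $a/b$ is nondecreasing. Unless $a=b$ almost everywhere, there is thus $t_0\in(0,1)$ with $a\le b$ before $t_0$ and $a\ge b$ after it. As $b$ is increasing,
$$\int a\log a-\int b\log b=\int a\log\frac ab+\int(a-b)\big(\log b-\log b(t_0)\big)\ge0.$$
The left side is the difference of the two values of $J$. ∎

**Lemma D.2 (Properties of $U$).** Let $g(w)=nw^{n-1}$ and $\ell=-n\log(1-s)$.

- **(a)** $J(\mathrm{Unif}[1-s,1])=c_n-U(s)$. The function $U$ is nonincreasing, with $U(0^+)=c_n$ and $U(1)=0$.
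- **(b)** $U(s)+\log s$ is nondecreasing.
- **(c)** $c_nB(\ell)\le U(s)$ and $c_n\,\ell B(\ell)\le4U(s)$, where both left sides are zero at $s=1$.

*Proof.* The function $B$ decreases from $1$ to $0$, and (1) can be written as
$$U(s)=\log\frac{1-e^{-\ell}}s-\Big(1-\frac1n\Big)B(\ell).\tag{8}$$

(a) Under the density $nw^{n-1}/(1-e^{-\ell})$ on $[1-s,1]$, the variable $-n\log w$ is a standard exponential conditioned to lie in $[0,\ell]$. Its mean is $1-B(\ell)$. Hence
$$J(\mathrm{Unif}[1-s,1])=\log\frac{ns}{1-e^{-\ell}}-\Big(1-\frac1n\Big)(1-B(\ell))=c_n-U(s).$$
Monotonicity follows by applying Lem. D.1 to $\mathrm{Unif}[1-s',1]$ with $s'\ge s$. The endpoint values follow from (8).

(b) By (8), $U(s)+\log s=\log(1-e^{-\ell})-(1-\frac1n)B(\ell)$, which increases with $\ell$.

(c) Since $s=1-e^{-\ell/n}$,
$$\log\frac{1-e^{-\ell}}s=\int_1^nB(t\ell/n)\,\frac{dt}t .$$
Using $B(\ell)\le B(t\ell/n)$ in (8) gives
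$$U(s)\ge\int_1^nB(t\ell/n)\Big(\frac1t-\frac1n\Big)dt .$$
The weight $1/t-1/n$ is nonnegative and has integral $c_n$. This proves the first inequality.

The weight is also decreasing, so at least half of its mass lies in $t\le(n+1)/2\le3n/4$. Hence $U(s)\ge\frac12c_nB(3\ell/4)$. Finally,
$$\frac{\ell B(\ell)}{B(3\ell/4)}=\frac{4\ell}3\cdot\frac{e^{3\ell/4}-1}{e^\ell-1}\le\frac{4\ell}3e^{-\ell/4}\le\frac{16}{3e}<2,$$
which proves the second. ∎
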